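\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{Geometric R\'enyi relative entropies of faithful quantum Gaussian states}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Petz and sandwiched R\'enyi relative entropies of two faithful Gaussian
states are finite for all orders up to and slightly beyond one, and Seshadreesan,
Lami, and Wilde gave formulas for them. We determine how far this extends to the
geometric R\'enyi relative entropy, which for orders up to two is the largest one
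that obeys data processing. For faithful Gaussian states of finitely many modes,
with arbitrary means, there is a dichotomy. If some quantum covariance matrix lies
strictly below both covariance matrices, we obtain closed formulas for the
geometric R\'enyi and Belavkin--Staszewski relative entropies, together with the
exact range of orders at which the former is finite. Otherwise, an uncertainty
principle of Hardy type shows that the states have no nonzero common positive
lower bound, and the geometric R\'enyi relative entropy is infinite at every
positive order. The second case contains single-mode pairs whose Petz--R\'enyi
relative entropy of any given order below two, and sandwiched R\'enyi relative
entropy of any given finite order, are arbitrarily small. We also construct three
two-mode Gaussian states that have a nonzero common positive lower bound but no
Gaussian one, so the criterion does not extend to triples.
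\end{abstract}

\maketitle

\section{Introduction}

The classical R\'enyi relative entropy \cite{R61} has many quantum extensions.
The best known are the Petz--R\'enyi relative entropy \cite{P86} and the
sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14},
\begin{equation}
D_\alpha(\rho\Vert\sigma)=\frac{\ln\Tr\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},
\qquad
\widetilde D_\alpha(\rho\Vert\sigma)=
\frac{\ln\Tr\{(\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2})^\alpha\}}{\alpha-1}.
\end{equation}
For $\alpha\in(0,2]$, the largest extension that obeys data processing is the
geometric R\'enyi relative entropy \cite{M13,H19}. For invertible density
matrices it is
\begin{equation}
\widehat D_\alpha(\rho\Vert\sigma)=\frac{\ln\widehat Q_\alpha(\rho\Vert\sigma)}{\alpha-1},
\qquad
\widehat Q_\alpha(\rho\Vert\sigma)=\Tr\{\sigma(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\}.
\label{eq:geo-finite}
\end{equation}
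Its value at $\alpha=1$ is the Belavkin--Staszewski relative entropy \cite{BS82}
$\widehat D(\rho\Vert\sigma)=\Tr\{\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})\}$.
These quantities measure how distinguishable two classical distributions must be
if one channel is to turn them into $\rho$ and $\sigma$. They also give computable
bounds in quantum communication and channel discrimination \cite{FF21,KW21},
including for bosonic channels \cite{HLSW26}.

For bosonic Gaussian states, one wants to evaluate such quantities from the mean
vectors and the covariance matrices $V_\rho$ and $V_\sigma$. Seshadreesan, Lami,
and Wilde \cite{SLW18} did so for $D_\alpha$ and $\widetilde D_\alpha$. Their
formulas hold for every faithful pair when $\alpha<1$. For $\alpha>1$ they require
a matrix inequality, which every faithful pair satisfies when $\alpha$ is close
enough to one. Androulakis and John \cite{AJ23} proved that the inequality is
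necessary for $D_\alpha$ to be finite in the case of displaced thermal states.
Ref.~\onlinecite{RRBLT26} is a recent review.

Here we ask how far the results of Ref.~\onlinecite{SLW18} carry over to
$\widehat D_\alpha$. The difficulty is that $\sigma^{-1/2}\rho\sigma^{-1/2}$ is
only a formal product when $V_\rho-V_\sigma$ is indefinite. We show that for some
pairs it is the exponential of a quadratic Hamiltonian, and that all the other
pairs are \emph{mutually singular} in the sense of Ando \cite{A76}: no nonzero
positive operator lies below both states. For example, the vacuum with a little
Gaussian noise added in position and the vacuum with the same amount added in
momentum are mutually singular, although both states are faithful.

Some cases follow from earlier work. At order two, $\widehat D_2=D_2$ \cite{H19},
so Ref.~\onlinecite{SLW18} applies. If $V_\sigma>V_\rho$, then
$\sigma^{-1/2}\rho\sigma^{-1/2}$ is a multiple of a Gaussian state
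\cite{SLW18,TLGA26}, and \eqref{eq:geo-finite} can be evaluated with the product
rules of Refs.~\onlinecite{BB69,SLW18}. Fermionic quasi-free states are treated in
Ref.~\onlinecite{MM26}. We know of no earlier formula or finiteness criterion for
a general faithful bosonic pair.

Our lower bound belongs to the family of uncertainty principles that began with
Hardy \cite{H33} and Cowling and Price \cite{CP83}. Symplectic versions in several
dimensions appear in Refs.~\onlinecite{GL08,CGM24}. The closest result is that of
Cordero, Giacchi, and Malinnikova \cite{CGM26}, who found, in one dimension, the
fastest possible Gaussian decay of a function in the range of an operator with a
Gaussian kernel. We decide when the ranges of the square roots of two faithful
Gaussian states intersect nontrivially. This is done in every dimension, and it
covers the critical case and arbitrary displacements.

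Our main results, all for faithful Gaussian states, are the following.
\begin{enumerate}
\item Proposition~\ref{prop:lmi} shows that a quantum covariance matrix lies
strictly below $V_\rho$ and $V_\sigma$ exactly when an explicit matrix $R$ has no
negative eigenvalue. We then call the pair \emph{regular}.

\item Theorem~\ref{thm:singular} shows that a pair that is not regular is mutually
singular, so that $\widehat D_\alpha=+\infty$ for every $\alpha>0$.

\item Theorems~\ref{thm:geo} and \ref{thm:bs} give formulas for
$\widehat D_\alpha$ and $\widehat D$ for every regular pair, and the exact order
at which $\widehat D_\alpha$ becomes infinite.

\item Theorem~\ref{thm:three} shows that the covariance criterion for a common
lower bound fails for three states of two modes.

\item Corollary~\ref{cor:gap} shows that $\widehat D_\alpha$ can be infinite at all
orders while a Petz--R\'enyi relative entropy of given order below two, and a
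sandwiched one of given finite order, are arbitrarily small.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and recalls the definitions needed in
infinite dimensions. Section~\ref{sec:comp} contains the matrix computations.
Section~\ref{sec:singular} proves the lower bound, and Sections~\ref{sec:geo} and
\ref{sec:bs} prove the formulas. Section~\ref{sec:three} treats three states.
Applications are in Section~\ref{sec:apps} and open questions in
Section~\ref{sec:concl}.

\section{Preliminaries on Gaussian states and maximal divergences}
\label{sec:prelim}

\subsection{Gaussian states}

We use the conventions of Refs.~\onlinecite{SLW18,S17}. The $2n$ quadratures of
$n$ modes form a vector $\hat x$ with $[\hat x_j,\hat x_k]=J_{jk}$, where
$J\equiv i\Omega$ and $\Omega$ is the standard symplectic form. Thus
$J^\dagger=J^{-1}=J$ and $J^T=\overline J=-J$, where the bar denotes entrywise
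conjugation. A real symmetric matrix $V$ is a \emph{legitimate} covariance matrix
if $V+J\geq0$, or equivalently $V-J\geq 0$. The Gaussian state $\omega$ with mean
$s$ and covariance matrix $V$ has characteristic function
\begin{equation}
\Tr\{e^{u^T\hat x}\omega\}=\exp\left(u^Ts+\tfrac14u^TVu\right),
\qquad u\in i\mathbb R^{2n}.
\label{eq:char}
\end{equation}
It is faithful if and only if $V+J>0$. A faithful Gaussian state has the form
\begin{equation}
\rho=Z_\rho^{-1}\exp\left[-\tfrac12(\hat x-s_\rho)^TH_\rho(\hat x-s_\rho)\right],
\qquad Z_\rho=\sqrt{\det([V_\rho+J]/2)},
\end{equation}
with $H_\rho$ real and positive definite. We attach to it the matrix
\begin{equation}
S_\rho\equiv e^{-JH_\rho}=(V_\rho-J)(V_\rho+J)^{-1},
\end{equation}
which satisfies
\begin{gather}
J(I-S_\rho)=2(V_\rho+J)^{-1},\qquad J(S_\rho^{-1}-I)=2(V_\rho-J)^{-1},
\label{eq:cayley}\\
\overline{S_\rho}=S_\rho^{-1},\qquad S_\rho^T=JS_\rho^{-1}J.
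\label{eq:sym}
\end{gather}
Powers and logarithms of matrices always refer to the principal branch. In
particular, $S_\rho^{1/2}=e^{-JH_\rho/2}$.

Let $D(v)=\exp(v^TJ\hat x)$. For real $v$ this operator is unitary, and it tends
weakly to zero as $|v|\to\infty$. For complex $v$ it maps each coherent vector
$\phi$ to a multiple of a coherent vector. The map $v\mapsto D(v)\phi$ is entire,
and $\Vert D(v)\phi\Vert\leq Ce^{C|v|^2}$ with $C$ depending on $\phi$.

The operator $\rho^{1/2}$ maps the Hilbert space into the Schwartz space
$\mathcal S$. We need two commutation rules, which are Proposition~13 and
Corollary~14 of Ref.~\onlinecite{SLW18}, the second applied to $\hat x-s_\rho$:
\begin{align}
\hat x\,\rho^{1/2}&=\rho^{1/2}\,S_\rho^{1/2}\hat x
&&\text{on $\mathcal S$, if $s_\rho=0$},
\label{eq:push-x}\\
\rho^{1/2}D(v)&=e^{(v-w)^TJs_\rho}D(w)\rho^{1/2}
&&\text{on coherent vectors, where $w=S_\rho^{1/2}v$}.
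\label{eq:push-D}
\end{align}
Inner products are linear in the second argument.

\subsection{Maximal divergences}

Let $\rho$ and $\sigma$ be faithful states and put $\eta=\rho+\sigma$. There is a
unique operator $0\leq B\leq I$ with $\rho=\eta^{1/2}B\eta^{1/2}$. Define a measure
$\nu$ on $[0,1]$ by $\int\varphi\,d\nu=\Tr\{\eta\varphi(B)\}$. For $f$ convex or
concave on $(0,\infty)$, set
\begin{equation}
\widehat S_f(\rho\Vert\sigma)=\int_{[0,1]}(1-b)\,f\!\left(\frac b{1-b}\right)d\nu(b),
\label{eq:def}
\end{equation}
where the integrand is extended to the endpoints by its limits. The choices
$f(x)=x^\alpha$ and $f(x)=x\ln x$ define $\widehat Q_\alpha$ and
$\widehat D=\widehat D_1$. For $\alpha\in(0,1)$, $\widehat Q_\alpha$ is the trace
of the weighted geometric mean \cite{PW75}
$\sigma\#_\alpha\rho=\eta^{1/2}B^\alpha(I-B)^{1-\alpha}\eta^{1/2}$.

This is the standard extension of \eqref{eq:geo-finite} to infinite dimensions. By
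Theorems~4.2 and 6.3 of Ref.~\onlinecite{H19}, for operator convex $f$ the quantity
\eqref{eq:def} is the least classical $f$-divergence of two distributions that a
single channel maps to $\rho$ and $\sigma$.

Suppose that $\rho$ and $\sigma$ are mutually singular. The operator
$\eta^{1/2}B(I-B)\eta^{1/2}$ lies below both, so it vanishes. Then $B$ is a
projection, and $\nu$ consists of unit masses at $0$ and $1$. Inserting this in
\eqref{eq:def} gives
\begin{equation}
\rho,\sigma\text{ mutually singular}\quad\Longrightarrow\quad
\widehat D_\alpha(\rho\Vert\sigma)=+\infty\ \text{ for all }\alpha>0.
\label{eq:sing-inf}
\end{equation}
Also, $0\leq X\leq\rho$ implies $\ran X^{1/2}\subseteq\ran\rho^{1/2}$ by Douglas's
lemma \cite{D66}. Hence the states are mutually singular whenever
$\ran\rho^{1/2}\cap\ran\sigma^{1/2}=\{0\}$.

\section{Computations with pairs of Gaussian states}
\label{sec:comp}

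From now on $\rho$ and $\sigma$ are faithful Gaussian states of $n$ modes. Put
$\Delta=V_\rho-V_\sigma$ and $\delta=s_\rho-s_\sigma$. By \eqref{eq:cayley},
\begin{equation}
S_\rho-S_\sigma=2J(V_\rho+J)^{-1}\Delta(V_\sigma+J)^{-1}.
\label{eq:diff}
\end{equation}
Our results are expressed through the invertible matrix
\begin{equation}
R\equiv S_\rho S_\sigma^{-1}=I+2J(V_\rho+J)^{-1}\Delta(V_\sigma-J)^{-1}.
\label{eq:R}
\end{equation}
We call the pair \emph{regular} if $R$ has no eigenvalue in $(-\infty,0)$. This is
an open condition on $(V_\rho,V_\sigma)$, and it does not involve the means.

\subsection{Common lower bounds for covariance matrices}

\begin{proposition}
\label{prop:lmi}
Let $Y_r=(1-r)(V_\sigma-J)^{-1}+r(V_\rho-J)^{-1}$. The following are equivalent:
\begin{enumerate}
\item[(i)] The pair is regular.
\item[(ii)] $Y_r^{-1}+2J>0$ for all $r\in[0,1]$.
\item[(iii)] Some legitimate covariance matrix $\Gamma$ satisfies
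$\Gamma<V_\rho$ and $\Gamma<V_\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:cayley},
\begin{equation}
M_r\equiv(1-r)S_\sigma^{-1}+rS_\rho^{-1}
=S_\sigma^{-1}\left[(1-r)I+rR^{-1}\right]=I+2JY_r=(Y_r^{-1}+2J)Y_r.
\label{eq:Mr}
\end{equation}
So (i) holds exactly when the Hermitian matrix $Y_r^{-1}+2J$ is invertible for all
$r\in[0,1]$. At $r=0$ this matrix is $V_\sigma+J>0$. By continuity, (i) and (ii)
are equivalent.

Assume (iii). After adding a small multiple of $I$ to $\Gamma$, we have
$\Gamma\pm J>0$. Then $Y_r<(\Gamma-J)^{-1}$, and so $Y_r^{-1}+2J>\Gamma+J>0$.
This is (ii).

Assume (i). Regularity persists when a small multiple of $I$ is subtracted from
both covariance matrices. It therefore suffices to find a legitimate $\Gamma$ with
$\Gamma\leq V_\rho$ and $\Gamma\leq V_\sigma$. Consider the Hermitian matrices
\begin{equation}
A_\omega=JS_\omega=J-2(V_\omega+J)^{-1},\qquad\omega\in\{\rho,\sigma\}.
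\end{equation}
The matrices $Je^{-tJH_\sigma}$, $t\in[0,1]$, are Hermitian and invertible, so
$A_\sigma$ has $n$ positive eigenvalues, as $J$ does. The matrix
$A_\sigma^{-1}A_\rho$ is similar to $R$, so it has a principal square root $P$.
Principal square roots commute with adjoints and similarities, which gives
\begin{equation}
P^\dagger A_\sigma=A_\sigma P,\qquad P^\dagger A_\sigma P=A_\rho.
\end{equation}

We use Pontryagin's theorem in its finite-dimensional form \cite{GLR05}. It states
that if $A$ is Hermitian and invertible with $n$ positive eigenvalues, and
$P^\dagger A=AP$, then $P$ has an $n$-dimensional invariant subspace on which the
form $A$ is nonnegative. Let $\mathcal N$ be such a subspace for $A=A_\sigma$.
Since $P\mathcal N\subseteq\mathcal N$, the form $A_\rho$ is also nonnegative on
$\mathcal N$. (The existence of a common subspace is also a case of a max--min
principle announced by Karow \cite{K}.)

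Let the columns of the $2n\times n$ matrix $X$ be a basis of $\mathcal N$. Then
\begin{equation}
X^\dagger JX\geq2X^\dagger(V_\omega+J)^{-1}X>0
\end{equation}
for both states. We may thus choose the basis so that $X^\dagger JX=I_n$, and the
inequality then says that $2XX^\dagger\leq V_\omega+J$.

The decomposition $\mathbb C^{2n}=\ran(JX)\oplus\ker X^\dagger$ is orthogonal for
the form $J$. This form is positive definite on the first summand, so it is
negative definite on the second. For $v=JXa+y$ with $X^\dagger y=0$, we get
$v^\dagger(XX^\dagger-J)v=-y^\dagger Jy\geq0$. Consequently
$\Gamma'=2XX^\dagger-J$ satisfies $\pm J\leq\Gamma'\leq V_\omega$. Its complex
conjugate satisfies the same inequalities, and we take
$\Gamma=(\Gamma'+\overline{\Gamma'})/2$.
\end{proof}

\subsection{Interpolating the covariance matrices}

In the rest of this section the pair is regular. Define
\begin{equation}
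L=J\ln R,\qquad S_t=R^tS_\sigma\quad(t\in\mathbb R).
\end{equation}
Let $\mathcal I$ be the largest open interval containing $0$ on which $I-S_t$ is
invertible. For $t\in\mathcal I$, put
\begin{equation}
V_t=(I-S_t)^{-1}(I+S_t)J.
\label{eq:Vt}
\end{equation}
A dot denotes a derivative with respect to $t$.

\begin{proposition}
\label{prop:Vt}
The interval $\mathcal I$ contains $[0,1]$, with $V_0=V_\sigma$ and $V_1=V_\rho$.
For $t\in\mathcal I$, the matrix $V_t$ is real and symmetric, and $V_t+J>0$.
Moreover, $L^T=L$ and
\begin{equation}
\dot V_t=\tfrac12(V_t+J)L(V_t-J).
\label{eq:riccati}
\end{equation}
\end{proposition}

\begin{proof}
For $t\in(0,1)$, let $\beta_t$ be the probability measure on $(0,1)$ with density
$\pi^{-1}\sin(\pi t)\,r^{t-1}(1-r)^{-t}$. Euler's integral gives
$z^t=\int(1-r+r/z)^{-1}d\beta_t(r)$ for $z\notin(-\infty,0]$. By \eqref{eq:Mr},
we have $S_t=\int M_r^{-1}d\beta_t(r)$ and
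\begin{equation}
J(I-S_t)=2\int(Y_r^{-1}+2J)^{-1}d\beta_t(r).
\end{equation}
This is positive definite by Proposition~\ref{prop:lmi}. Together with
\eqref{eq:cayley} at the endpoints, it proves the first assertion.

From \eqref{eq:sym} we have $R^T=JR^{-1}J$ and
$\overline R=S_\sigma^{-1}R^{-1}S_\sigma$. It follows that $L^T=L$,
$S_t^T=JS_t^{-1}J$, and $\overline{S_t}=S_t^{-1}$. Substituting the last two
identities into \eqref{eq:Vt} gives $V_t^T=V_t=\overline{V_t}$. Also,
\begin{equation}
V_t+J=2(I-S_t)^{-1}J,\qquad V_t-J=2S_t(I-S_t)^{-1}J.
\label{eq:Vpm}
\end{equation}
Thus $V_t+J$ is Hermitian and invertible throughout $\mathcal I$. It is positive
definite at $t=0$, and hence on all of $\mathcal I$. Differentiating the first
identity in \eqref{eq:Vpm}, with $\dot S_t=JLS_t$, gives \eqref{eq:riccati}.
\end{proof}

\subsection{Mean vectors and normalization}

The functions
\begin{equation}
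g_t(z)=\frac{z^t-1}{z-1},\qquad k_t(z)=\frac{z^t-1-t(z-1)}{(z-1)^2}
\end{equation}
are holomorphic off $(-\infty,0]$, since the singularity at $z=1$ is removable.
For $t\in\mathcal I$, define
\begin{align}
N_t&=(V_t+J)J\,g_t(R)\,J(V_\rho+J)^{-1},
\label{eq:Nt}\\
G_t&=2(V_\sigma-J)^{-1}k_t(R)\,J(V_\rho+J)^{-1}+(N_t^T-I)(V_t+J)^{-1}N_t,
\label{eq:Gt}\\
q(t)&=\frac{Z_t}{Z_\rho^tZ_\sigma^{1-t}}\exp(\delta^TG_t\delta),
\qquad Z_t=\sqrt{\det([V_t+J]/2)}.
\label{eq:q}
\end{align}

\begin{proposition}
\label{prop:means}
For $t\in\mathcal I$,
\begin{equation}
N_t\Delta=V_t-V_\sigma,\qquad\Delta G_t=N_t-tI.
\label{eq:NG}
\end{equation}
The matrix $N_t$ is real, and $G_t$ is real and symmetric with $\ddot G_t\geq0$.
We have $N_0=G_0=G_1=0$ and $N_1=I$. With $s_t=N_t\delta$, there are
$\ell\in\mathbb C^{2n}$ and $c\in\mathbb C$, independent of $t$, such that
\begin{equation}
\dot s_t=\tfrac12(V_t+J)(Ls_t+\ell),\qquad
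\frac{\dot q(t)}{q(t)}=\tfrac14\Tr\{LV_t\}+\tfrac12s_t^TLs_t+\ell^Ts_t+c.
\label{eq:odes}
\end{equation}
\end{proposition}

\begin{proof}
We have $S_t-S_\sigma=g_t(R)(S_\rho-S_\sigma)$. Apply \eqref{eq:diff} to the right
side, and its analogue with $V_t$ in place of $V_\rho$ to the left side. This gives
the first identity in \eqref{eq:NG}. By transposition, it implies
$V_t-V_\rho=\Delta(N_t^T-I)$.

Next let $F_t=(V_t+J)^{-1}N_t$. From $g_t(R)=tI+(R-I)k_t(R)$ and \eqref{eq:R},
\begin{equation}
(V_\rho+J)F_t=tI+2\Delta(V_\sigma-J)^{-1}k_t(R)J(V_\rho+J)^{-1}.
\end{equation}
Adding $(V_t-V_\rho)F_t=\Delta(N_t^T-I)F_t$ gives the second identity in
\eqref{eq:NG}.

Suppose first that $\Delta$ is invertible. Then
\begin{equation}
N_t=(V_t-V_\sigma)\Delta^{-1},\qquad
G_t=\Delta^{-1}\left[V_t-tV_\rho-(1-t)V_\sigma\right]\Delta^{-1}.
\label{eq:G-simple}
\end{equation}
This shows the claims about reality, symmetry, and the values at $0$ and $1$.
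Differentiating \eqref{eq:riccati} gives
\begin{equation}
\ddot V_t=\dot V_t\left[(V_t+J)^{-1}+(V_t-J)^{-1}\right]\dot V_t\geq0,
\end{equation}
so $\ddot G_t\geq0$. Put $a=\Delta^{-1}\delta$ and $b=(V_\sigma-J)a$, so that
$s_t+b=(V_t-J)a$. By \eqref{eq:riccati},
\begin{align}
\dot s_t&=\tfrac12(V_t+J)L(s_t+b),\\
\delta^T\dot G_t\delta&=\tfrac12(s_t+b)^TL(s_t+b)-a^T\Delta a,\\
\tfrac{d}{dt}\ln Z_t&=\tfrac14\Tr\{L(V_t-J)\}=\tfrac14\Tr\{LV_t\}.
\label{eq:dZ}
\end{align}
The last step uses that $L$ is symmetric and $J$ is antisymmetric. These equations
give \eqref{eq:odes} with $\ell=Lb$.

If $\Delta$ is singular, replace $V_\rho$ by $V_\rho+\varepsilon I$ and let
$\varepsilon\downarrow0$. The functions in \eqref{eq:Vt} and
\eqref{eq:Nt}--\eqref{eq:q} converge, with their $t$-derivatives, on compact
subintervals of $\mathcal I$. The constants $\ell$ and $c$ also converge, because
\eqref{eq:odes} at $t=0$ expresses them continuously in terms of these functions.
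All the claims pass to the limit.
\end{proof}

\begin{proposition}
\label{prop:evolution}
Assume $s_\sigma=0$. Let $\tau_t$ be $q(t)$ times the Gaussian state with mean
$s_t$ and covariance matrix $V_t$, so that $\tau_0=\sigma$ and $\tau_1=\rho$. Let
$\hat L=\frac12\hat x^TL\hat x+\ell^T\hat x+c$. For every vector $\phi$, the
function $t\mapsto\langle\phi,\tau_t\phi\rangle$ is real analytic on $\mathcal I$,
and its $m$th derivative is $\langle\phi,\hat L^m\tau_t\phi\rangle$.
\end{proposition}

\begin{proof}
For an operator $X$ with Schwartz kernel, write
$\chi_X(u)=\Tr\{e^{u^T\hat x}X\}$. The Baker--Campbell--Hausdorff formula gives
$\chi_{\hat x_jX}=(\partial_{u_j}-\frac12(Ju)_j)\chi_X$. Left multiplication by
$\hat L$ therefore acts on characteristic functions as a differential operator
that does not depend on $t$. With $w=s_t+\frac12(V_t-J)u$, Eq.~\eqref{eq:char}
yields
\begin{equation}
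\chi_{\hat L\tau_t}=\left[\tfrac12w^TLw+\tfrac14\Tr\{LV_t\}+\ell^Tw+c\right]\chi_{\tau_t}.
\end{equation}
By \eqref{eq:riccati} and \eqref{eq:odes}, the bracket equals
$\dot q/q+u^T\dot s_t+\frac14u^T\dot V_tu$. Hence
$\chi_{\hat L\tau_t}=\partial_t\chi_{\tau_t}$, and by iteration
$\chi_{\hat L^m\tau_t}=\partial_t^m\chi_{\tau_t}$.

Now use the identity
\begin{equation}
\langle\phi,X\phi\rangle=(2\pi)^{-n}\int_{\mathbb R^{2n}}\chi_X(iy)\,
\langle\phi,e^{-iy^T\hat x}\phi\rangle\,dy.
\end{equation}
The second factor of the integrand is bounded. The function $\chi_{\tau_t}(iy)$ is
holomorphic in $t$ near each point of $\mathcal I$, with locally uniform Gaussian
decay in $y$. So the integral for $X=\tau_t$ is analytic in $t$ and can be
differentiated under the integral sign.
\end{proof}

\section{Mutually singular Gaussian states}
\label{sec:singular}

We now prove the lower bound. A negative eigenvalue of $R$ reduces the problem to
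one complex variable, where the Phragm\'en--Lindel\"of argument from Hardy's
theorem \cite{H33} applies.

\begin{theorem}
\label{thm:singular}
Let $\rho$ and $\sigma$ be faithful Gaussian states, with arbitrary means, such
that $R$ has a negative eigenvalue. Then
$\ran\rho^{1/2}\cap\ran\sigma^{1/2}=\{0\}$. Consequently the states are mutually
singular, and
$\widehat D_\alpha(\rho\Vert\sigma)=\widehat D_\alpha(\sigma\Vert\rho)=+\infty$
for every $\alpha>0$.
\end{theorem}

\begin{proof}
Let $\psi=\rho^{1/2}\xi_\rho=\sigma^{1/2}\xi_\sigma$, and let $\phi$ be a coherent
vector. Coherent vectors span a dense subspace, so it suffices to show that
$\langle\psi,\phi\rangle=0$.

Let $\omega\in\{\rho,\sigma\}$. If $S_\omega v=\overline v$, then $S_\omega^{1/2}v$
is real by \eqref{eq:sym}. For such $v$ and any multiple $\phi'$ of a coherent
vector, \eqref{eq:push-D} gives
\begin{equation}
\left|e^{-v^TJs_\omega}\langle\psi,D(v)\phi'\rangle\right|
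=\left|\langle\xi_\omega,D(S_\omega^{1/2}v)\,\omega^{1/2}\phi'\rangle\right|
\leq\Vert\xi_\omega\Vert\,\Vert\phi'\Vert.
\label{eq:plane-bound}
\end{equation}

By assumption, $S_\rho u=-\lambda S_\sigma u$ for some $\lambda>0$ and $u\neq0$.
Put $u'=\overline{S_\sigma u}$. From \eqref{eq:sym},
\begin{equation}
S_\sigma u=\overline{u'},\qquad S_\sigma u'=\overline u,\qquad
S_\rho u=-\lambda\overline{u'},\qquad S_\rho u'=-\lambda^{-1}\overline u.
\end{equation}
For $z\in\mathbb C^2$, let $v(z)=z_1u+z_2u'$. Then
$S_\omega v(z)=\overline{v(z)}$ for all $z$ in the real plane $\Pi_\omega$, where
\begin{equation}
\Pi_\sigma=\{z:z_2=\overline{z_1}\},\qquad
\Pi_\rho=\{z:z_2=-\lambda\overline{z_1}\}.
\end{equation}
These planes are complementary in $\mathbb C^2$, and every real-linear functional
is the real part of a complex-linear one. So there is a complex-linear functional
$\Lambda$ on $\mathbb C^2$ with $\re\Lambda(z)=\re[v(z)^TJs_\omega]$ on
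$\Pi_\omega$ for both states. By \eqref{eq:plane-bound}, the entire function
\begin{equation}
F(z)=e^{-\Lambda(z)}\langle\psi,D(v(z))\phi\rangle
\end{equation}
is bounded on both planes.

Averaging the power series of $F$ defines an entire function $h$ of one variable:
\begin{equation}
h(z_1z_2)=\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta}z_1,e^{-i\theta}z_2)\,d\theta.
\label{eq:average}
\end{equation}
These rotations preserve $\Pi_\rho$, on which $z_1z_2=-\lambda|z_1|^2$. Hence $h$
is bounded on the negative real axis.

To bound $h$ elsewhere, write its argument as $y=(a+ib)^2$ with $a,b$ real. Let
$e_\theta=(e^{i\theta},e^{-i\theta})\in\Pi_\sigma$ and $v_\theta=v(e_\theta)$. We
have $D((a+ib)v_\theta)\phi=D(av_\theta)D(ibv_\theta)\phi$. Applying
\eqref{eq:plane-bound} with $v=av_\theta$ and $\phi'=D(ibv_\theta)\phi$ gives
\begin{equation}
|F((a+ib)e_\theta)|\leq|e^{-ib\Lambda(e_\theta)}|\,\Vert\xi_\sigma\Vert\,
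\Vert D(ibv_\theta)\phi\Vert\leq Ce^{2Ab^2},
\end{equation}
with $A,C>0$ independent of $a$, $b$, and $\theta$. Since $2b^2=|y|-\re y$, we
obtain, after enlarging $C$,
\begin{equation}
|h(y)|\leq Ce^{A(|y|-\re y)}\quad(y\in\mathbb C),\qquad|h(y)|\leq C\quad(y<0).
\end{equation}

Fix $\varepsilon>0$ and define $\vartheta\in(0,\pi)$ by
$A\tan(\vartheta/2)=\varepsilon$. The function $h(y)e^{i\varepsilon y}$ is bounded
by $C$ on the sector $0\leq\arg y\leq\vartheta$ and on the negative axis. It has
exponential type, and the sector $\vartheta\leq\arg y\leq\pi$ has opening less
than $\pi$. By the Phragm\'en--Lindel\"of principle, the bound holds on that sector
too. Letting $\varepsilon\downarrow0$ gives $|h|\leq C$ on the upper half-plane.
The lower half-plane is treated with $e^{-i\varepsilon y}$. Thus $h$ is constant.

Finally, $v_\theta\neq0$ for all but at most two values of $\theta$, because
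$u\neq0$. For such $\theta$, the equality in \eqref{eq:plane-bound} and the weak
decay of displacement operators give $F(ae_\theta)\to0$ as $a\to+\infty$. By
dominated convergence in \eqref{eq:average}, the constant is zero. Therefore
$\langle\psi,\phi\rangle=h(0)=0$. The remaining claims follow from Douglas's lemma
and \eqref{eq:sing-inf}.
\end{proof}

\section{Geometric R\'enyi relative entropy}
\label{sec:geo}

\begin{theorem}
\label{thm:geo}
Let $\rho$ and $\sigma$ be a regular pair of faithful Gaussian states. Let
$\alpha_*$ be the smallest $t>0$ with $\det(I-R^tS_\sigma)=0$, or $+\infty$ if
there is none. Then $\alpha_*>1$. For $0<\alpha<\alpha_*$,
\begin{equation}
\widehat Q_\alpha(\rho\Vert\sigma)=
\frac{\sqrt{\det([V_\alpha+J]/2)}}{Z_\rho^\alpha Z_\sigma^{1-\alpha}}
\exp(\delta^TG_\alpha\delta),
\label{eq:main}
\end{equation}
where $V_\alpha$ is given by \eqref{eq:Vt} and $G_\alpha$ by \eqref{eq:Gt}, or by
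\eqref{eq:G-simple} when $\Delta$ is invertible. For $\alpha\geq\alpha_*$, we have
$\widehat Q_\alpha(\rho\Vert\sigma)=+\infty$.

For $\alpha\in(0,1)$, the operator $\sigma\#_\alpha\rho$ is $\widehat Q_\alpha$
times the Gaussian state with mean $s_\sigma+N_\alpha\delta$ and covariance matrix
$V_\alpha$. Furthermore, $q$ is the moment generating function on $\mathcal I$ of
a probability measure $\mu$ on $\mathbb R$, and for every convex or concave $f$,
\begin{equation}
\widehat S_f(\rho\Vert\sigma)=\int f(e^y)\,d\mu(y).
\label{eq:all-f}
\end{equation}
\end{theorem}

\begin{proof}
We have $\alpha_*=\sup\mathcal I$, which exceeds one by
Proposition~\ref{prop:Vt}. After displacing both states, we may assume that
$s_\sigma=0$.

We first construct a Hamiltonian $\hat K$ that plays the role of
$\ln(\sigma^{-1/2}\rho\sigma^{-1/2})$. Let $\hat K$ be obtained from $\hat L$ by
substituting $S_\sigma^{1/2}\hat x$ for $\hat x$. By \eqref{eq:push-x},
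$\hat L\sigma^{1/2}=\sigma^{1/2}\hat K$ on $\mathcal S$.
Proposition~\ref{prop:evolution} then gives, for every vector $\phi$,
\begin{equation}
\left.\frac{d^m}{dt^m}\langle\phi,\tau_t\phi\rangle\right|_{t=0}
=\langle\sigma^{1/2}\phi,\hat K^m\sigma^{1/2}\phi\rangle.
\label{eq:moments}
\end{equation}
The left side is real. Taking $m=1$ and polarizing, we see that $\hat K$ agrees
with its formal adjoint on the dense subspace $\ran\sigma^{1/2}$. Pairing with
Schwartz functions shows that they agree on $\mathcal S$. A symmetric polynomial
of degree at most two in $\hat x$ is essentially self-adjoint on $\mathcal S$,
because the Hermite functions are analytic vectors for it \cite{RS75}. We write
$\hat K$ for the closure and $E$ for its spectral measure.

Let $\mu_\phi=\Vert E(\cdot)\sigma^{1/2}\phi\Vert^2$. By \eqref{eq:moments}, the
moments of $\mu_\phi$ are the derivatives at zero of a function that is analytic
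on $\mathcal I$. Summing the even moments shows that
$\int\cosh(ty)\,d\mu_\phi(y)<\infty$ for small $t$. Hence
\begin{equation}
\int e^{ty}\,d\mu_\phi(y)=\langle\phi,\tau_t\phi\rangle
\label{eq:laplace}
\end{equation}
near $t=0$. Landau's theorem \cite{W41} states that the Laplace transform of a
positive measure has no analytic continuation through a finite endpoint of its
interval of convergence. No such endpoint can therefore lie in $\mathcal I$, and
\eqref{eq:laplace} holds for all $t\in\mathcal I$.

Next we relate $\hat K$ to the operator $B$ in \eqref{eq:def}. Put $T=e^{\hat K}$.
By \eqref{eq:laplace} at $t=0$ and $t=1$, the operator
$W=(I+T)^{1/2}\sigma^{1/2}$ is everywhere defined and bounded, with
\begin{equation}
W^\dagger W=\eta,\qquad W^\dagger T(I+T)^{-1}W=\rho.
\label{eq:W}
\end{equation}
We claim that $W$ has dense range. Let $\zeta$ be orthogonal to its range, and let
$\psi=\sigma^{1/2}\phi$ with $\phi\in\mathcal S$. By \eqref{eq:push-x},
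$\hat K^m\psi\in\sigma^{1/2}\mathcal S$ for all $m\geq0$. So all moments of the
complex measure
\begin{equation}
d\mu'(y)=(1+e^y)^{1/2}\,\langle\zeta,dE(y)\psi\rangle
\end{equation}
vanish. Since $\mathcal I$ is a neighborhood of $[0,1]$, the Cauchy--Schwarz
inequality and \eqref{eq:laplace} give
\begin{equation}
\int e^{\varepsilon|y|}\,d|\mu'|(y)\leq
\Vert\zeta\Vert\left(\int e^{2\varepsilon|y|}(1+e^y)\,d\mu_\phi(y)\right)^{1/2}<\infty
\end{equation}
for small $\varepsilon>0$. The Fourier transform of $\mu'$ is thus analytic in a
strip, and all its derivatives vanish at zero. Hence $\mu'=0$, and
$\langle\zeta,\psi\rangle=0$. Such vectors $\psi$ are dense, so $\zeta=0$.

By \eqref{eq:W} and the claim, $W=U\eta^{1/2}$ for a unitary $U$. The uniqueness
of $B$ gives $B=U^\dagger T(I+T)^{-1}U$. For bounded Borel functions $\varphi$,
it follows that
\begin{equation}
\langle\phi,\eta^{1/2}\varphi(B)\eta^{1/2}\phi\rangle
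=\int(1+e^y)\,\varphi\!\left(\frac{e^y}{1+e^y}\right)d\mu_\phi(y).
\label{eq:calculus}
\end{equation}
Taking $\varphi(b)=b^\alpha(1-b)^{1-\alpha}$ shows that
$\sigma\#_\alpha\rho=\tau_\alpha$ for $\alpha\in(0,1)$.

Let $\mu=\Tr\{\sigma E(\cdot)\}$, which is the sum of the $\mu_\phi$ over an
orthonormal basis. Summing \eqref{eq:calculus} shows that $\nu$ is the image of
$(1+e^y)\,d\mu(y)$ under $y\mapsto e^y/(1+e^y)$. This is \eqref{eq:all-f}.
Summing \eqref{eq:laplace} gives $\int e^{ty}d\mu(y)=q(t)$ on $\mathcal I$, which
proves \eqref{eq:main}.

Finally, suppose that $\alpha_*<\infty$. By \eqref{eq:Vpm},
$Z_t=|\det(I-S_t)|^{-1/2}\to\infty$ as $t\uparrow\alpha_*$. The function
$\delta^TG_t\delta$ is convex and vanishes at $0$ and $1$, so it is nonnegative for
$t\geq1$. Hence $q(t)\to\infty$. For $\alpha\geq\alpha_*>t>0$, the inequality
$e^{ty}\leq1+e^{\alpha y}$ gives $q(t)\leq1+\widehat Q_\alpha$. Therefore
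$\widehat Q_\alpha=+\infty$.
\end{proof}

\section{Belavkin--Staszewski relative entropy}
\label{sec:bs}

\begin{theorem}
\label{thm:bs}
For a regular pair of faithful Gaussian states,
\begin{equation}
\widehat D(\rho\Vert\sigma)=\ln\frac{Z_\sigma}{Z_\rho}
+\frac14\Tr\{V_\rho J\ln R\}+\delta^TG\,\delta,
\end{equation}
where
\begin{gather}
G=(V_\sigma-J)^{-1}\left[h_1(R)(V_\rho-J)+2h_2(R)J\right](V_\rho+J)^{-1},\\
h_1(z)=\frac{\ln z}{z-1},\qquad h_2(z)=\frac{z\ln z-z+1}{(z-1)^2}.
\end{gather}
\end{theorem}

\begin{proof}
The point $1$ is interior to $\mathcal I$, so \eqref{eq:all-f} gives
$\widehat D=\int ye^y\,d\mu(y)=\dot q(1)$. In view of $q(1)=1$, \eqref{eq:q}, and
\eqref{eq:dZ}, it remains to check that $\dot G_1=G$. Differentiating
\eqref{eq:Gt} and using $N_1=I$ gives
\begin{equation}
\dot G_1=2(V_\sigma-J)^{-1}h_2(R)J(V_\rho+J)^{-1}+\dot N_1^T(V_\rho+J)^{-1}.
\end{equation}
By \eqref{eq:NG}, \eqref{eq:riccati}, \eqref{eq:R}, and $\ln R=(R-I)h_1(R)$,
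\begin{equation}
\Delta\dot N_1^T=\dot V_1=\Delta(V_\sigma-J)^{-1}h_1(R)(V_\rho-J).
\end{equation}
We cancel $\Delta$ if it is invertible, and we use continuity in $V_\rho$
otherwise.
\end{proof}

\bigskip

If $V_\rho=V_\sigma=V$, then $R=I$, and the formulas reduce to
$\widehat D_\alpha=\alpha\,\delta^T(V+J)^{-1}\delta$. This is a multiple of the
right logarithmic derivative Fisher information, whose connection with classical
simulation is due to Matsumoto \cite{M05}.

We can now state the full criterion.

\begin{corollary}
\label{cor:equiv}
For faithful Gaussian states $\rho$ and $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] Some legitimate covariance matrix lies strictly below $V_\rho$ and
$V_\sigma$.
\item[(b)] The matrix $R$ has no negative eigenvalue.
\item[(c)] $\widehat D_\alpha(\rho\Vert\sigma)<\infty$ for some $\alpha>1$.
\item[(d)] $\widehat D(\rho\Vert\sigma)<\infty$.
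\item[(e)] $\widehat D_\alpha(\rho\Vert\sigma)<\infty$ for some $\alpha\in(0,1)$.
\item[(f)] Some nonzero positive operator lies below $\rho$ and $\sigma$.
\end{enumerate}
In particular, finiteness of $\widehat D(\rho\Vert\sigma)$ is symmetric in the two
states and independent of their means.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:lmi} shows that (a) and (b) are equivalent. By
Theorems~\ref{thm:geo} and \ref{thm:bs}, (b) implies (c), (d), and (e). Each of
these implies (f) by \eqref{eq:sing-inf}. Theorem~\ref{thm:singular} shows that
(f) implies (b).
\end{proof}

\section{Three Gaussian states}
\label{sec:three}

Conditions (a) and (f) make sense for any number of states. In finite dimensions,
(f) is the compatibility condition of Brun, Finkelstein, and Mermin \cite{BFM02}.
We show that (f) does not imply (a) for three states, even if the inequalities in
(a) are not required to be strict.

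\begin{theorem}
\label{thm:three}
There are faithful zero-mean two-mode Gaussian states $\rho_1,\rho_2,\rho_3$ with
the following properties. Some vector $\psi\neq0$ satisfies
$|\psi\rangle\langle\psi|\leq\rho_j$ for all $j$. No legitimate covariance matrix
$\Gamma$ satisfies $\Gamma\leq V_{\rho_j}$ for all $j$. No positive multiple of a
Gaussian state lies below all three states.
\end{theorem}

The idea is that an entire function can behave very differently along two nearby
complex lines, whereas a quadratic polynomial of bounded norm cannot. It was
suggested by Fabre's Stein domains that meet every algebraic hypersurface
\cite{F96}. Non-Gaussian solutions of other Hardy-type problems were studied by
Demange \cite{D09}. We need the following lemma, which is proved in
Appendix~\ref{app:psh}.

\begin{lemma}
\label{lem:psh}
Let $\beta=1/200$, $e=(1,0)$, and $e'=(\cos\beta,\sin\beta)$. There is a continuous
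plurisubharmonic function $u$ on $\mathbb C^2$ such that $u(tz)=t^2u(z)$ for real
$t$, $u(z)<3|z|^2$ for $z\neq0$, $u(e)<-1/40$, and $u(ie')<-1/40$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We work in the Bargmann space $\mathcal F$ of entire functions on $\mathbb C^2$
that are square integrable with weight $e^{-|z|^2}$. Let
$\Phi(z)=z^\dagger Az+\re(z^TCz)$, with $A>0$ and $C$ symmetric, and suppose that
$\Phi(z)<|z|^2$ for $z\neq0$. Let $\mathcal F_\Phi$ be the corresponding space with
weight $e^{-\Phi}$, and let $\iota:\mathcal F_\Phi\to\mathcal F$ be the inclusion.

Factoring out $e^{z^TCz/2}$ shows that the reproducing kernel of $\mathcal F_\Phi$
is proportional to $e^{\Phi(z)}$ on the diagonal. So the positive operator
$\iota\iota^\dagger$ has Husimi function proportional to $e^{\Phi(z)-|z|^2}$, and
it is a multiple of a zero-mean Gaussian state $\rho_\Phi$. The space
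$\mathcal F_\Phi$ contains all polynomial multiples of $e^{z^TCz/2}$. These include
a basis of squeezed number states, so $\rho_\Phi$ is faithful. Every
$f\in\mathcal F_\Phi$ satisfies
\begin{equation}
|\iota f\rangle\langle\iota f|\leq\Vert f\Vert_{\mathcal F_\Phi}^2\,\iota\iota^\dagger.
\label{eq:below}
\end{equation}

Now define the real quadratic forms
\begin{equation}
\Psi_1=3|z|^2,\quad
\Psi_2=M\operatorname{dist}(z,\mathbb Re)^2-\frac{|z|^2}{40},\quad
\Psi_3=M\operatorname{dist}(z,\mathbb Rie')^2-\frac{|z|^2}{40}.
\end{equation}
On the unit sphere, $u<-1/40$ near $\pm e$ and near $\pm ie'$. By compactness, a
large enough $M\geq3$ makes $\Psi_j>u$ on the whole sphere for each $j$. The
Hermitian part of $\operatorname{dist}(z,\mathbb Re)^2$ is
$|z|^2-\frac12|e^\dagger z|^2\geq\frac12|z|^2$, and likewise for $ie'$. Thus the
forms $\Phi_j=\Psi_j/(2M)$ have positive definite Hermitian parts and are at most
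$|z|^2/2$. Put $\rho_j=\rho_{\Phi_j}$.

We use Theorem~4.4.4 of Ref.~\onlinecite{H90}. It states that if $\varphi$ is
plurisubharmonic on $\mathbb C^n$ and $e^{-\varphi}$ is integrable near $0$, then
some entire $f$ has $f(0)=1$ and
$\int|f|^2e^{-\varphi}(1+|z|^2)^{-3n}<\infty$. Take $\varphi=u/(2M)$. Each
$\Phi_j-\varphi$ is at least a positive multiple of $|z|^2$, so
$f\in\mathcal F_{\Phi_j}$ for all $j$. By \eqref{eq:below}, a small multiple of $f$
is the required vector $\psi$.

Suppose that a legitimate $\Gamma$ lies below all three covariance matrices. By
Williamson's theorem, we may take $\Gamma$ to be the covariance matrix of a pure
zero-mean Gaussian state. Its Bargmann function is proportional to
$\exp(z^TCz/(4M))$ for a symmetric matrix $C$. In real coordinates $r$, the Husimi
function of a zero-mean Gaussian state is proportional to
$\exp(-r^T(V+I)^{-1}r)$. The inequalities $\Gamma\leq V_{\rho_j}$ therefore give
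$\re(z^TCz)\leq\Psi_j(z)$ for all $z$ and $j$.

Since $C$ is symmetric, the case $j=1$ gives $\Vert C\Vert\leq3$. The cases $j=2$
at $z=e$ and $j=3$ at $z=ie'$ then give
\begin{equation}
\frac1{20}\leq\re\left(e'^TCe'-e^TCe\right)
\leq\Vert C\Vert\,|e'-e|\,|e'+e|\leq6\beta=\frac3{100},
\end{equation}
which is a contradiction.

Finally, if a positive multiple of a Gaussian state $\omega$ lies below $\rho_j$,
then comparing Husimi functions gives $V_\omega\leq V_{\rho_j}$, as in
Proposition~25 of Ref.~\onlinecite{SLW18}. We have just shown that this cannot hold
for all three states.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Single-mode states}

\begin{corollary}
\label{cor:one}
Two faithful single-mode Gaussian states are mutually singular if and only if
\begin{equation}
\det(V_\rho-V_\sigma)+(\det V_\rho-1)(\det V_\sigma-1)\leq0.
\label{eq:one}
\end{equation}
\end{corollary}

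\begin{proof}
For one mode, $\det R=1$, $\det J=-1$, and $\det(V\pm J)=\det V-1$. By
\eqref{eq:R},
\begin{equation}
\Tr R=2-\det(R-I)=2+\frac{4\det\Delta}{(\det V_\rho-1)(\det V_\sigma-1)}.
\label{eq:trR}
\end{equation}
A $2\times2$ matrix with determinant one and real trace has a negative eigenvalue
exactly when its trace is at most $-2$. Now apply Corollary~\ref{cor:equiv}.
\end{proof}

\bigskip

As an example, take zero means and
\begin{equation}
V_\rho=\operatorname{diag}(a,b),\qquad V_\sigma=\operatorname{diag}(b,a),
\qquad0<a<b,\quad ab>1.
\label{eq:example}
\end{equation}
The left side of \eqref{eq:one} is $(a^2-1)(b^2-1)$, so the states are mutually
singular exactly when $a\leq1$. For $a<1$ the inequality \eqref{eq:one} is strict.
The mutually singular pairs therefore contain a nonempty open set of single-mode
Gaussian pairs.

For $a>1$, Eq.~\eqref{eq:trR} shows that $R$ has eigenvalues $e^{\pm i\theta}$,
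where $\theta\in(0,\pi)$ and $\sin(\theta/2)=(b-a)/(ab-1)$. Hence
$S_t=[\sin(t\theta)S_\rho+\sin((1-t)\theta)S_\sigma]/\sin\theta$. For one mode
$Z_t^{-2}=\Tr S_t-2$, and for $0<\alpha<\alpha_*$ we obtain
\begin{equation}
\widehat Q_\alpha=\left[\frac{ab+1}2\,\frac{\cos((\alpha-\frac12)\theta)}{\cos(\theta/2)}
-\frac{ab-1}2\right]^{-1/2},
\qquad\widehat D=\frac{ab+1}4\,\theta\tan\frac\theta2.
\end{equation}
For fixed $b$, the quantity $\widehat D$ diverges like $(a-1)^{-1/2}$ as
$a\downarrow1$.

\subsection{Comparison with the Petz and sandwiched relative entropies}

A finite value of $D_2(\rho\Vert\sigma)$ implies regularity, because
$D_2=\widehat D_2$. So does a finite max-relative entropy $\widetilde D_\infty$,
because a multiple of $\rho$ then lies below $\sigma$. Neither order can be
lowered.

\begin{corollary}
\label{cor:gap}
For $\varepsilon>0$, let $\rho$ and $\sigma$ be the states in \eqref{eq:example}
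with $a=1$ and $b=1+\varepsilon$. Then
$\widehat D_\alpha(\rho\Vert\sigma)=+\infty$ for all $\alpha>0$. As
$\varepsilon\to0$, we have $D_\alpha(\rho\Vert\sigma)\to0$ for each fixed
$\alpha\in(0,2)$, and $\widetilde D_\alpha(\rho\Vert\sigma)\to0$ for each fixed
$\alpha\in(0,\infty)$. The same holds with the two states exchanged.
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:one} and \eqref{eq:sing-inf}. Let
$y=(\sqrt b-1)/(\sqrt b+1)$, so that $y\sim\varepsilon/4$. For
$\omega\in\{\rho,\sigma\}$, the state $\omega(t)=\omega^t/\Tr\{\omega^t\}$ has
\begin{equation}
V_{\omega(t)}=\frac{1+y^t}{1-y^t}\,\frac{V_\omega}{\sqrt b},\qquad
Z_{\omega(t)}=\frac{y^{t/2}}{1-y^t},
\end{equation}
and $V_\omega/\sqrt b=I+O(y)$. Fix $t\geq1$ and $\gamma\in(0,1)$. Then
$V_{\sigma(\gamma)}-V_{\rho(t)}=2y^\gamma I+o(y^\gamma)$, which is positive
definite for small $\varepsilon$. Proposition~12 of Ref.~\onlinecite{SLW18} applies
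and gives
\begin{equation}
\Tr\{\rho^t\sigma^{-\gamma}\}=\frac{Z_\sigma^\gamma}{Z_\rho^t}\,
\frac{Z_{\rho(t)}Z_{\sigma(\gamma)}}{\sqrt{\det([V_{\sigma(\gamma)}-V_{\rho(t)}]/2)}}
\longrightarrow1.
\end{equation}
Taking $t=\alpha$ and $\gamma=\alpha-1$ proves the claim for $D_\alpha$ with
$1<\alpha<2$. For $\widetilde D_\alpha$ with $\alpha>1$, take $t=1$ and
$\gamma=1-1/\alpha$, and use $\Tr\{X^\alpha\}\leq(\Tr X)^\alpha$ for $X\geq0$.
Both families are nonnegative and nondecreasing in $\alpha$, which covers the lower
orders. A phase rotation exchanges the two states.
\end{proof}

\subsection{Classical simulation}

A classical simulation of $(\rho,\sigma)$ consists of two probability densities
$p_\rho$ and $p_\sigma$ and a channel that maps them to $\rho$ and $\sigma$. For
faithful Gaussian states, Corollary~\ref{cor:equiv} leaves two possibilities.

If the pair is regular, take $\Gamma$ as in (a). Each
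$\omega\in\{\rho,\sigma\}$ is obtained by randomly displacing the zero-mean
Gaussian state with covariance matrix $\Gamma$. The displacement is normally
distributed, with mean $s_\omega$ and covariance $(V_\omega-\Gamma)/2>0$. This
simulation need not be optimal, but its two classical inputs have finite relative
entropy.

If the pair is not regular, then every simulation, Gaussian or not, has perfectly
distinguishable inputs. Indeed, the channel maps $\min\{p_\rho,p_\sigma\}$ to a
common lower bound of $\rho$ and $\sigma$. That operator is zero, and the channel
preserves the trace, so the minimum vanishes almost everywhere. By
Corollary~\ref{cor:gap}, this happens for states that are arbitrarily close to each
other.

\section{Conclusion}
\label{sec:concl}

We have determined the geometric R\'enyi and Belavkin--Staszewski relative
entropies of every pair of faithful Gaussian states of finitely many modes. They
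have finite closed forms, up to an explicit order above one, precisely when a
quantum covariance matrix lies strictly below both covariance matrices. For all
other faithful pairs they are infinite at every positive order.

Several questions remain. We have not treated states that are not faithful, or the
corresponding divergences of Gaussian channels. For $\alpha>2$,
Theorem~\ref{thm:geo} evaluates the geometric quantity, but it does not give the
least classical R\'enyi relative entropy over all simulations. Finally,
Theorem~\ref{thm:three} shows that a criterion for three or more Gaussian states to
have a common lower bound must take non-Gaussian vectors into account. We do not
know such a criterion in terms of covariance matrices.

\appendix

\section{A plurisubharmonic function}
\label{app:psh}

\begin{proof}[Proof of Lemma~\ref{lem:psh}]
For $z\neq0$, put
\begin{equation}
p=\frac{|z_2|}{|z|},\qquad p'=\frac{|z_2\cos\beta-z_1\sin\beta|}{|z|}.
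\end{equation}
Both lie in $[0,1]$. For $\theta\in(0,1/2)$, define
\begin{equation}
u_1=|z|^2p^\theta-\tfrac1{20}\re(z_1^2),\qquad
u_2=2|z|^2(pp')^{2\theta}+\tfrac1{20}\re(z_1^2).
\end{equation}
In each case, the logarithm of the first term is a constant plus a nonnegative
combination of $\ln|z|$ and logarithms of moduli of linear forms. The second terms
are pluriharmonic. Hence $u_1$ and $u_2$ are plurisubharmonic.

Let $p_1=4^{-1/\theta}$ and $p_2=\frac12\sin\beta$. Where $p=p_1$,
\begin{equation}
\frac{u_1-u_2}{|z|^2}\geq\frac14-\frac18-\frac1{10}>0.
\end{equation}
Where $p=p_2$, we have $p'\geq\sqrt{1-p_2^2}\,\sin\beta-p_2\geq\frac14\sin\beta$,
and so
\begin{equation}
\frac{u_2-u_1}{|z|^2}\geq2\left(\frac{\sin^2\beta}8\right)^{2\theta}-1-\frac1{10}.
\end{equation}
Choose $\theta$ so small that this is positive and $p_1<p_2$. Set $u(0)=0$ and
\begin{equation}
u=\begin{cases}
u_1,&p\leq p_1,\\
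\max\{u_1,u_2\},&p_1\leq p\leq p_2,\\
u_2,&p\geq p_2.
\end{cases}
\end{equation}
By the two strict inequalities, $u=u_1$ near $p=p_1$ and $u=u_2$ near $p=p_2$. So
$u$ is continuous and plurisubharmonic away from the origin. Since
$|u|\leq(2+\frac1{20})|z|^2$, it is continuous at the origin, which is therefore a
removable singularity. The homogeneity is clear from the formulas. Finally,
$u(e)=u_1(e)=-\frac1{20}$ and
$u(ie')=u_2(ie')=-\frac1{20}\cos^2\beta<-\frac1{40}$.
\end{proof}

\end{document}
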